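# How Much of the Source Must Be Kept? Minimax Scaling Laws for Offline Transfer $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In healthcare and business, knowledge about a source population is usually passed on as a pretrained model. In regression this loses nothing in rate. In reinforcement learning (RL), the transfer method of Chai, Chen and Fan (2025) instead returns to the raw source samples at every stage. This paper determines how much of those samples must be kept. For non-stationary finite-horizon Markov decision processes with hierarchically composed $Q^*$-functions and reward differences, we find the minimax risk, up to logarithms, as a joint function of the target sample size, the source sample size and the number of bits in the pretrained model. With $n_1$ source trajectories, smoothness index $\gamma_1$ and state dimension $d$, regression needs about $D=n_1^{1/(2\gamma_1+1)}$ bits to retain the source rate. RL needs $D(n_1/D)^{d/(d+3)}$ bits, which in high dimension is almost the entire sample. Fine-tuning data cannot make up for a smaller model under bounded covariate shift. When the designs agree and the $Q^*$ class has a linear sieve, we prove a second sharp law, in which model size and target sample size multiply. Smooth transition shifts require no additional bits in high dimension. The upper bounds assume neither Bellman completeness nor smooth transition densities.

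## 1 Introduction

Treatment regimes and pricing policies are often learned for a small target population with help from a large source population. The source records commonly stay with their owner, who releases a fitted model before the target is known. For regression, this arrangement is statistically harmless: one releases an estimate of the source function and later fits the difference on target data.

Chai, Chen and Fan (2025) argued that RL is fundamentally different. Their transfer $Q$-learning algorithm recomputes every source response with the current estimate of the *target's* continuation value, and so it needs the source samples throughout. They show that naive pooling is biased. This leaves open whether a better pretrained object, such as an ensemble, a library of successor features or a world model, could replace the samples.

We answer this question for arbitrary pretrained objects. Suppose that $n_1$ source trajectories are compressed into $B$ bits and then combined with $n_0$ target trajectories. Let $\gamma_1\le\gamma_2$ be the dimension-adjusted smoothness of the $Q^*$-function and of the reward difference, and put

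$$
\alpha_i=\frac{2\gamma_i}{2\gamma_i+1},\qquad
\bar\alpha=\frac{2\gamma_1}{2\gamma_1+1+3/d}.
$$

Up to logarithms, the minimax squared error is

$$
\min\Big\{n_0^{-\alpha_1},\ n_0^{-\alpha_2}+n_1^{-\alpha_1}+(B^{3/d}m)^{-\bar\alpha}\Big\},
\qquad
m=\begin{cases}B&\text{under bounded covariate shift},\\ B+n_0&\text{under matched designs}.\end{cases}
$$

The upper bound in the second case requires a linear sieve for the $Q^*$ class.

There are four contributions. First, we prove a separation between transfer in regression and in RL that applies to every algorithm. For $\gamma_1=2$ and $d=45$, the number of raw state variables in the sepsis study of Chai et al., retaining the source rate takes $n_1^{0.2}$ bits in regression and $n_1^{0.95}$ bits in RL. Second, we determine when target data can replace stored source data. Bounded covariate shift, which affects only constants in the bounds of Chai et al., changes the exponent here. Third, we construct optimal summaries from finite samples when only the unknown target is assumed realizable. Finally, we extend the construction to transition shifts.

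### 1.1 Related Works and Distinctions of this Work

**Transfer learning in RL.** Our statistical model is that of Chai et al. (2025). Later methods, both online (Chen et al., 2026) and offline (Luo et al., 2026), also reuse source samples. Li and Zhang (2026) give a lower bound for online adaptation from a pretrained $Q$-function. Successor features (Barreto et al., 2017) and related representations (Touati and Ollivier, 2021) are summaries in our sense, and Agarwal et al. (2025) ask how large such representations should be. We know of no earlier minimax rate in RL that involves summary size and both sample sizes.

**Transfer and compression in supervised learning.** Rates for nonparametric transfer regression appear in Cai and Pu (2024) and Lin and Reimherr (2024). Shabanzadeh et al. (2026) attain minimax transfer rates in linear regression from a pretrained estimator alone. Zhu and Lafferty (2018) characterize single-task nonparametric estimation under a bit budget. Hernandez et al. (2021) observed a product law in model size and fine-tuning data for language models.

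**Sketching and learning under realizability.** The exponent $2d/(d+3)$ that appears below comes from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996). Li et al. (2023) showed that it governs the memory needed to answer queries about one average hinge loss. We borrow the principle of storing local moments and estimating the remainder at random. Those problems have no statistical estimation and no second sample at the decoder. Learning $Q^*$ from realizability and strong coverage originates with Xie and Jiang (2021). Our model-fitting step adapts the betting estimator of Appel and Kosoy (2025) to obtain a value-equivalent model in the spirit of Grimm et al. (2020). One lower bound uses fine-scale confounding, following Robins and Ritov (1997).

### 1.2 Organization

Section 2 sets up the problem, Section 3 gives the algorithms and Section 4 states the results. All proofs are in the appendices.

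## 2 Transfer RL and Transferable Summaries

### 2.1 Transfer Reinforcement Learning

Let $\mathcal S=[0,1]^d$, $\mathcal A=\{1,\dots,J\}$ with $J\ge2$, and $\mathcal X=\mathcal S\times\mathcal A$. Write $\lambda$ for the uniform law on $\mathcal X$. The norm $\|\cdot\|$ is the $L^2$ norm under the uniform law. The horizon $T\ge2$ is fixed, and rewards are undiscounted.

Task $0$ is the target and task $1$ is the source. Task $k$ has mean rewards $r_t^{(k)}$ and transition densities $p_t^{(k)}$, with associated operators $P_t^{(k)}$. It supplies $n_k\ge1$ independent trajectories from an unknown behavior policy. Let $\mu_t^{(k)}$ be the $\lambda$-density of $X_t=(S_t,A_t)$. With $V_f=\max_a f(\cdot,a)$, the target's optimal function satisfies

$$
Q_t^*=r_t^{(0)}+P_t^{(0)}V_{Q_{t+1}^*},\qquad Q_{T+1}^*=0.
$$

**Assumption 1 (Boundedness and Coverage).** Observed rewards lie in $[-1,1]$. For a constant $\Upsilon\ge2J$, we have $p_t^{(k)}\le\Upsilon$ and $\Upsilon^{-1}\le\mu_t^{(k)}\le\Upsilon$.

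The designs are *matched* if $\mu_t^{(0)}=\mu_t^{(1)}$ for every $t$.

### 2.2 Similarity Characterizations

**Assumption 2 (Function Classes).** The known classes $\mathcal H_1,\mathcal H_2$ of functions on $\mathcal S$ have indices $\gamma_1\le\gamma_2$ and the following properties.

1. Their members and the members' gradients are uniformly bounded and uniformly Lipschitz.
2. The sup-norm metric entropy of $\mathcal H_i$ at scale $\varepsilon$ is at most $C\varepsilon^{-1/\gamma_i}$.
3. $\mathcal H_i$ contains a $\beta_i$-Hölder ball around zero in the first $d_i\le d$ coordinates, where $\beta_i/d_i=\gamma_i$. Also, $\mathcal H_2$ contains all affine functions with sufficiently small coefficients.

The main example is the hierarchical composition model of Kohler and Langer (2021), with every component of smoothness at least two. Its index is the smallest ratio of smoothness to number of inputs among its components. Property 1 follows from the chain rule, and property 2 from covering each component. Property 3 is needed only for lower bounds. It holds when the hardest component has at most $d$ inputs and the model is rich enough to represent coordinate maps and their sums.

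A function on $\mathcal X$ is said to belong to $\mathcal H_i$ if it does so for each action.

**Assumption 3 (Task Similarity).** Put $\delta_t=r_t^{(0)}-r_t^{(1)}$. For every $t$:

1. $Q_t^*-\delta_t\in\mathcal H_1$ and $\delta_t\in\mathcal H_2$.
2. $p_t^{(0)}=p_t^{(1)}$.

These are the reward similarity and total transition similarity conditions of Chai et al., with one source. Section 4.4 relaxes the second condition.

### 2.3 Summaries and Minimax Risk

**Definition 4.** A *$B$-bit protocol*, with $B\ge1$, consists of an encoder and a decoder. The encoder maps the source sample to $B$ bits. The decoder maps those bits and the target sample to $(\widehat Q_t)_{t\le T}$. They may share a random seed that is independent of the data. Define

$$
\mathfrak R=\inf_{\text{protocols}}\ \sup_{\text{task pairs}}\ \max_t\ \mathbb E\|\widehat Q_t-Q_t^*\|^2,
$$

where the pairs satisfy Assumptions 1 and 3. Define $\mathfrak R_{=}$ by restricting to matched designs.

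Minimax regret is defined in the same way. The decoder outputs a policy, and the loss is its expected shortfall in total target reward. Any network with $W$ weights stored at logarithmic precision is a summary of about $W$ bits.

## 3 Transfer $Q$-Learning from a Summary

Fix a small accuracy $\varepsilon$ and write

$$
D=\varepsilon^{-1/\gamma_1},\qquad \Lambda=\log(1/\varepsilon),\qquad
\kappa=\frac1{\gamma_1}+\frac{2d}{d+3}.
$$

Let $\mathcal N_i\subset\mathcal H_i$ be a minimal sup-norm $\varepsilon$-net of functions on $\mathcal X$. Divide $\mathcal S$ into $L^d$ equal cubes. Let $E_L$ be spanned by $|s|^2$ and the functions that are affine on each cube, and let $\Pi_L$ be the orthogonal projection onto $E_L$.

### 3.1 Value-Equivalent Model Estimation

The transition density is unrestricted and cannot be estimated. The encoder also does not know which target will arise. It therefore fits a model that nearly satisfies any Bellman equation, from a given list, that the truth nearly satisfies.

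Fix a stage. A *model* is a pair $M=(r,p)$, where $|r|\le1$ and $p\le\Upsilon$ is a transition density. A *test* is a triple $j=(h,\iota,U)$, where $\iota\in\{0,1\}$ and the functions $h,U$ are bounded by a constant. Its residual is

$$
e_j^M(x)=h(x)-\iota\,r(x)-\int p(s'\mid x)U(x,s')\,ds'.
$$

Let $\mathcal K$ be the set of triples $z=(\mu,\mu r,\mu p)$ with $(r,p)$ a model and $\Upsilon^{-1}\le\mu\le\Upsilon$. This set is closed, bounded and convex in a product of $L^2$ spaces. The map $A_jz=\mu e_j^M$ is bounded and linear in $z$.

**Algorithm 1 (Model fitting).** The inputs are a finite set of tests and observations $(X_i,R_i,S_i')_{i\le n}$. Start with weights $w_{0j}=1$ and a small constant $\eta>0$. For $i=1,\dots,n$, normalize the weights to probabilities $\bar w_{i-1,j}$ and set

$$
\begin{aligned}
z_i&=\arg\min_{z\in\mathcal K}\ \sum_j\bar w_{i-1,j}\|A_jz\|^2+\|z\|^2/n,\\
G_{ij}&=\|A_jz_i\|^2-(A_jz_i)(X_i)\{h(X_i)-\iota R_i-U(X_i,S_i')\},\\
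w_{ij}&=w_{i-1,j}(1+\eta G_{ij}).
\end{aligned}
$$

Return the model represented by $n^{-1}\sum_i z_i$.

### 3.2 Transfer under Covariate Shift

A *candidate* is a sequence $(h_t,\delta_t')_{t\le T}$ in $\mathcal N_1\times\mathcal N_2$. It defines $f_t=h_t+\delta_t'$, with $f_{T+1}=0$. Its source test at stage $t$ is $(h_t,1,V_{f_{t+1}})$.

**Algorithm 2 (Sketched transfer).**

1. At each stage, the encoder runs Algorithm 1 on the source sample with all source tests. It sends the sketch of the fitted model given by Lemma 15.
2. The decoder uses the sketches to estimate residual norms. It accepts a candidate if all $T$ estimates are at most $C_1\varepsilon$.
3. For each sequence $(\delta_t')$, the decoder keeps one accepted candidate, if there is one. Call the resulting list $\mathcal L$.
4. At each stage, it runs Algorithm 1 on the target sample with tests $(f_t,1,V_{f_{t+1}})$, $f\in\mathcal L$. It returns the optimal $Q$-function of the fitted models, or zero if $\mathcal L$ is empty.

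### 3.3 Transfer under Matched Designs

With matched designs, target data can estimate the part of the continuation value that the summary omits. Let $\mathcal G$ be the linear sieve in Assumption 6 below. Split the source sample into $T$ folds, one per stage, and the target sample into $2T$ folds, one per regression.

**Algorithm 3 (Transfer with a target remainder).** At each stage, the encoder regresses $R$, and each function in an orthonormal basis of $E_L$ evaluated at $S'$, on $\mathcal G$. It sends the rounded least-squares coefficients. Starting from $\widehat Q_{T+1}=0$, the decoder proceeds backward, writing $\widehat V=V_{\widehat Q_{t+1}}$.

1. By linearity, recover the source regression of $R+\Pi_L\widehat V(S')$.
2. Add the target regression of $(\widehat V-\Pi_L\widehat V)(S')$ on $\mathcal G$. Let $\widehat h_t\in\mathcal N_1$ be nearest to the sum in $L^2$.
3. As in the debiasing step of Chai et al., fit $\widehat\delta_t\in\mathcal N_2$ by least squares to the target responses $R+\widehat V(S')-\widehat h_t(X)$. Set $\widehat Q_t=\widehat h_t+\widehat\delta_t$.

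## 4 Theoretical Results

We write $a\approx b$ when $a/b$ and $b/a$ are bounded by a constant times a fixed power of $\log(2+n_0)$.

### 4.1 The Scaling Law under Covariate Shift

**Theorem 5.** Under Assumptions 1–3,

$$
\mathfrak R\approx\min\Big\{
\underbrace{n_0^{-\alpha_1}}_{\text{no transfer}},\
\underbrace{n_0^{-\alpha_2}}_{\text{reward difference}}
+\underbrace{n_1^{-\alpha_1}}_{\text{source sample}}
+\underbrace{B^{-2/\kappa}}_{\text{summary}}\Big\}.
$$

The minimax regret is $\approx\sqrt{\mathfrak R}$. For regression, meaning $T=1$, the upper bound holds with $B^{-2\gamma_1}$ in place of $B^{-2/\kappa}$.

Note that $B^{-2/\kappa}=(B^{3/d}B)^{-\bar\alpha}$, as in the introduction.

**Remark 1 (No benefit from fine-tuning).** Once the summary term dominates, more target data leave the rate unchanged until learning from the target alone is just as good.

### 4.2 The Scaling Law under Matched Designs

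**Assumption 6 (Linear Sieve).** For every $\varepsilon$, a linear space $\mathcal G$ of dimension at most $CD$ approximates $\mathcal H_1$ within $\varepsilon$ in sup norm. It has an $L^2(\lambda)$-orthonormal basis $\phi$ with $\sup_x|\phi(x)|^2\le CD$.

Piecewise polynomials verify this for Hölder balls. Their sums on nested dyadic grids verify it for depth-one composition models, additive models and fixed-order interaction models.

**Theorem 7.** Under Assumptions 1–3 and 6,

$$
\mathfrak R_{=}\approx\min\Big\{n_0^{-\alpha_1},\
n_0^{-\alpha_2}+n_1^{-\alpha_1}
+\underbrace{\big(B^{3/d}(B+n_0)\big)^{-\bar\alpha}}_{\text{summary and target sample}}\Big\}.
$$

The minimax regret is $\approx\sqrt{\mathfrak R_{=}}$. The lower bounds do not need Assumption 6.

**Remark 2 (Origin of the exponents).** The $Q$-function has about $D$ degrees of freedom, so the summary can store $B/D$ numbers for each. The maximum over actions creates kinks in the value function, at locations that depend on the future target. A basis of size $B/D$ therefore leaves a remainder with second moment $(D/B)^{3/d}$. Estimating its conditional mean costs a further factor $D/B$ from stored measurements, or $D/n_0$ from target observations. Under covariate shift the second route fails, because the two samples average an irregular transition density with different weights.

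### 4.3 How Much of the Source Must Be Kept

The summary terms persist even when the decoder knows much more.

**Proposition 8.** Let $\varepsilon$ be small, let $n_1$ be arbitrary, and suppose $n_0\le D/(\varepsilon\Lambda)^2$. The minimax risk is at least $c\varepsilon^2$ and the minimax regret is at least $c\varepsilon$:

- (a) over all pairs, if $(B/D)^{3/d}B\le D/(\varepsilon\Lambda)^2$;
- (b) over matched pairs, if $(B/D)^{3/d}(B+n_0)\le D/(\varepsilon\Lambda)^2$.

Both statements hold even if the decoder is given the two reward functions and the source's exact optimal $Q$-function.

In particular, the exact source $Q$-function alone improves the target-only rate by at most logarithmic factors. Solving the two laws for $B$ gives the following.

**Corollary 9.** Suppose $n_1^{\alpha_1/\alpha_2}\le n_0\le n_1^{1-c}$ for some $c>0$, and put $D=n_1^{1/(2\gamma_1+1)}$. Up to logarithms, the smallest summary that attains the rate $n_1^{-\alpha_1}$ has the following size.

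| Setting | Bits |
|---|---|
| Regression | at most $D$ |
| RL with bounded covariate shift | $D\,(n_1/D)^{d/(d+3)}$ |
| RL with matched designs and Assumption 6 | $D\min\{(n_1/D)^{d/(d+3)},\ (n_1/n_0)^{d/3}\}$ |

Compositional structure removes the ambient dimension from the sample-size exponents, but the dimension still governs model size. The second row is at least $n_1^{1-3/(d+3)}$ for every $\gamma_1$. In high dimension, keeping the source samples, as Chai et al. do, is thus close to optimal.

### 4.4 Transferable Transitions

Let $\mathcal H_4$ be a class on $\mathcal S\times\mathcal S$ that contains the constant one and has properties 1 and 2 of Assumption 2, with index $\gamma_4\ge\gamma_1$.

**Theorem 10.** Replace equality of transitions in Assumption 3 by

$$
\omega_t=p_t^{(0)}/p_t^{(1)}\in\mathcal H_4,\qquad \Upsilon^{-1}\le\omega_t\le\Upsilon.
$$

If $d\ge6\gamma_1-3$, the upper bounds of Theorem 5 hold with $\alpha_2$ replaced by $\min(\alpha_2,\alpha_4)$. If also $\gamma_4\ge\gamma_2$, the minimax rates are exactly those of Theorem 5.

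## 5 Conclusion

Retaining the source rate in RL requires polynomially more of the source data than it does in regression. Whether target data can lower this requirement depends on how the two samples were collected.

Our results treat the horizon and smoothness indices as fixed and known, and Algorithms 1 and 2 are not computationally efficient. The lower bounds use irregular transition densities, so a correctly specified small transition model may allow smaller summaries. The matched-design rate for deep composition models without a linear sieve remains open. It lies between the rates of Theorems 7 and 5.

# Supplementary Material

## A Notations and Basic Lemmas

Positive constants $c,C$ may change between lines. They depend only on $d,J,T,\Upsilon$ and the function classes. Let $\mathcal V$ consist of the finite maxima of functions on $\mathcal S$ that have property 1 of Assumption 2 with a fixed large constant. It contains $V_f$ for every $f\in\mathcal H_1+\mathcal H_2$.

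An *isonormal process* is a centered linear Gaussian process $g$ on a Hilbert space with $\mathbb E g(u)g(v)=\langle u,v\rangle$. All such processes are generated from the shared seed.

**Lemma 11.** Consider an MDP with bounded rewards $r_t$, transition densities at most $C$, and optimal function $Q$. If $f_{T+1}=0$ and $e_t=f_t-r_t-P_tV_{f_{t+1}}$, then

$$
\|f_t-Q_t\|\le\|e_t\|+CJ\sum_{u>t}\|e_u\|.
$$

*Proof.* Put $b_t=\|P_t(V_{f_{t+1}}-V_{Q_{t+1}})\|_\infty$. Then $b_T=0$ and $|f_t-Q_t|\le|e_t|+b_t$. Consequently

$$
b_{t-1}\le b_t+C\int\max_a|e_t(s,a)|\,ds\le b_t+CJ\|e_t\|.
$$

Summing proves the claim. ∎

Under any policy, the target state densities are at most $\Upsilon$. The greedy policy $\widehat\pi$ of $\widehat Q$ therefore has regret

$$
\sum_t\mathbb E^{\widehat\pi}\big[V_{Q_t^*}(S_t)-Q_t^*(S_t,A_t)\big]
\le2\Upsilon J\sum_t\|\widehat Q_t-Q_t^*\|.
$$

So each upper bound on risk below gives the corresponding bound on regret.

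**Lemma 12.** Every $V\in\mathcal V$ satisfies $\|V-\Pi_LV\|^2\le CL^{-3}$.

*Proof.* For a suitable constant $C$, the function $W=V+C|s|^2$ is convex and Lipschitz. For almost all $s,y$, its tangent error $b(s,y)=W(s)-W(y)-\nabla W(y)^\top(s-y)$ satisfies

$$
0\le b(s,y)\le(\nabla W(s)-\nabla W(y))^\top(s-y)\le C|s-y|.
$$

On each cube, approximate $W$ by its tangent at a uniformly random point. Bound one factor of $b^2$ by $C/L$. The expected squared error is then at most

$$
CL^{d-1}\int_{|v|_\infty\le1/L}\ \int_{y,\,y+v\in\mathcal S}
(\nabla W(y+v)-\nabla W(y))^\top v\ dy\,dv.
$$

The inner integral is a difference of integrals of $v^\top\nabla W$ over two subsets of $\mathcal S$, each omitting volume at most $d/L$. It is therefore at most $CL^{-2}$. The whole expression is at most $CL^{d-1}L^{-d}L^{-2}$. ∎

## B Upper Bound under Covariate Shift

### B.1 Model Estimation

**Lemma 13.** Run Algorithm 1 with $H$ tests on $n$ observations from a model $M$ under Assumption 1. For each fixed test $j$ and $\zeta\le1/2$, with probability at least $1-\zeta$,

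$$
\|e_j^{\widehat M}\|^2\le C\big\{\|e_j^M\|^2+n^{-1}\log(H/\zeta)\big\}.
$$

*Proof.* Let $z^\circ\in\mathcal K$ represent the truth, and let $\mathbb E_i$ condition on the first $i-1$ observations. Then

$$
\mathbb E_iG_{ij}=\langle A_jz_i,A_j(z_i-z^\circ)\rangle,\qquad
|G_{ij}|\le C,\qquad \mathbb E_iG_{ij}^2\le C\|A_jz_i\|^2.
$$

Choose $\eta$ so that $|\eta G_{ij}|\le1/2$. The first-order condition for $z_i$, in the direction $z^\circ-z_i$, gives $\sum_j\bar w_{i-1,j}\mathbb E_iG_{ij}\le C/n$. Hence

$$
\mathbb E\sum_jw_{nj}\le H(1+C/n)^n\le CH.\tag{B.1}
$$

Next, $\mathbb E_iG_{ij}\ge\frac12\|A_jz_i\|^2-\frac12\|A_jz^\circ\|^2$. Also $(1+x)^{-1}\le1-x+2x^2$ for $|x|\le1/2$. For small enough $\eta$, these give

$$
\mathbb E_i(1+\eta G_{ij})^{-1}\le
\exp\Big(-\frac\eta4\|A_jz_i\|^2+\frac\eta2\|A_jz^\circ\|^2\Big).
$$

Iterating,

$$
\mathbb E\Big[w_{nj}^{-1}\exp\Big(\frac\eta4\sum_i\|A_jz_i\|^2-\frac{n\eta}2\|A_jz^\circ\|^2\Big)\Big]\le1.\tag{B.2}
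$$

Apply Markov's inequality at level $\zeta/2$ to (B.1) and to (B.2), and multiply the two bounds. This yields

$$
\frac1n\sum_i\|A_jz_i\|^2\le2\|A_jz^\circ\|^2+\frac Cn\log\frac H\zeta.
$$

Jensen's inequality and the bounds on $\mu$ in $\mathcal K$ finish the proof. ∎

### B.2 Sketching

**Lemma 14.** Let $y\in L^2(\mathcal S)$ be possibly random, with $\mathbb E\|y\|^2\le C$, and let $0<\tau\le1$. There is a randomized code for $y$ with $C\tau^{-2d/(d+3)}\log(2/\tau)$ bits that, for each fixed $V\in\mathcal V$, recovers $\langle y,V\rangle$ within $\tau$ with probability at least $0.95$.

*Proof.* Take $L=\lceil C\tau^{-2/(d+3)}\rceil$ and $N=\dim E_L\asymp L^d$. Draw fresh isonormal processes $g_1,\dots,g_N$. Send the $N$ orthonormal coordinates of $\Pi_Ly$ and the numbers $g_i(y)$. The estimator

$$
\langle\Pi_Ly,V\rangle+\frac1N\sum_i g_i(y)\,g_i(V-\Pi_LV)
$$

is unbiased given $y$. By Lemma 12, its mean squared error is at most $2\mathbb E\|y\|^2\|V-\Pi_LV\|^2/N\le CL^{-d-3}$. Its error therefore exceeds $\tau/2$ with probability at most $0.01$.

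The $2N$ transmitted numbers have bounded second moments. Their multipliers in the estimator have expected total absolute value at most $CN$. Clip the numbers at $C'N$ and round them to mesh $\tau/(C'N)$. For large $C'$, Markov's inequality shows that the estimator changes by more than $\tau/2$ with probability at most $0.04$. ∎

**Lemma 15.** Fix a model $M=(r,p)$ and at most $e^{CD}$ tests $j=(h,1,V)$ with $V\in\mathcal V$. There is a code for $M$ with $C\varepsilon^{-\kappa}\Lambda$ bits from which the decoder computes numbers $Z_j$ such that, with probability at least $1-\varepsilon^2$,

$$
\tfrac1{10}\|e_j^M\|-2\varepsilon\le Z_j\le2\|e_j^M\|+2\varepsilon
\quad\text{for all }j.\tag{B.3}
$$

*Proof.* We use medians of Gaussian projections (Indyk, 2006). Let $g$ be isonormal on $L^2(\lambda)$, and let $(b_i)$ be an orthonormal basis of $L^2(\mathcal S)$. The series $y=\sum_i g(Pb_i)b_i$ converges, since

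$$
\mathbb E\|y\|^2=\iint p^2\,ds'\,d\lambda\le\Upsilon.
$$

Moreover, $\langle y,V\rangle=g(PV)$ almost surely. Encode $y$ by Lemma 14 with $\tau=\varepsilon$. Also send $g(r)$, clipped at $10$ and rounded to mesh $\varepsilon$.

The decoder knows $g(h)$. It thus recovers $g(e_j^M)$ within $2\varepsilon$ with probability at least $0.94$. A standard normal variable has absolute value in $[0.1,2]$ with probability above $0.87$. So the absolute value of the recovered number satisfies (B.3), for a fixed $j$, with probability above $3/4$.

Repeat independently $q=\lceil C'D\rceil$ times, and let $Z_j$ be the median of the absolute values. By Hoeffding's inequality, each test fails with probability at most $e^{-q/8}$. A union bound proves (B.3) for large $C'$. ∎

### B.3 Proof of the Upper Bound in Theorem 5

We show that Algorithm 2 has risk at most $C\varepsilon^2$ when

$$
n_1\ge D/\varepsilon^2,\qquad n_0\ge\varepsilon^{-2-1/\gamma_2},\tag{B.4}
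$$

and $B\ge C\varepsilon^{-\kappa}\Lambda$.

Let $(\bar h_t,\bar\delta_t)$ be net points within $\varepsilon$ of $(Q_t^*-\delta_t,\delta_t)$, and put $\bar f=\bar h+\bar\delta$. Since

$$
Q_t^*-\delta_t=r_t^{(1)}+P_t^{(1)}V_{Q_{t+1}^*},
$$

this candidate has source residuals at most $3\varepsilon$. There are at most $e^{CD}$ tests per stage. Apply Lemma 13 with $\zeta=\varepsilon^2$, and then Lemma 15 conditionally on the fitted models $(\widehat r_t,\widehat p_t)$. For large $C_1$, outside an event of probability $C\varepsilon^2$, the candidate $\bar f$ is accepted and every accepted candidate has fitted residual norms at most $C\varepsilon$.

Let $f\in\mathcal L$ be the candidate kept for $\bar\delta$. Both $f$ and $\bar f$ have residual norms at most $C\varepsilon$ in the same MDP, namely $(\widehat r_t+\bar\delta_t,\widehat p_t)_t$. By Lemma 11 they are within $C\varepsilon$ of each other. Hence $\|f_t-Q_t^*\|\le C\varepsilon$ for every $t$. Since the target transition densities are bounded, the true target residuals of $f$ also have norm at most $C\varepsilon$.

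The list and $f$ are independent of the target sample, and $\log|\mathcal L|\le C\varepsilon^{-1/\gamma_2}$. By Lemma 13 and (B.4), $f$ has residual norms at most $C\varepsilon$ in the fitted target models, except with probability $C\varepsilon^2$. Lemma 11 gives $\|\widehat Q_t-f_t\|\le C\varepsilon$. As $|\widehat Q_t|\le T$, the exceptional events add at most $C\varepsilon^2$ to the risk.

If instead $n_0\ge D/\varepsilon^2$, run step 4 with all candidates. The same argument gives risk $C\varepsilon^2$ without source data. Choosing the better procedure and optimizing $\varepsilon$ proves the upper bound.

For $T=1$, every test has $V=0$. Each repetition in Lemma 15 then sends only $g(r)$, so $CD\Lambda$ bits suffice. ∎

## C Upper Bound under Matched Designs

**Lemma 16.** Suppose that the designs are matched and that Assumption 6 and (B.4) hold. Algorithm 3 has risk at most $C\varepsilon^2$ if

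$$
1\le L\le\varepsilon^{-2/(d+3)},\qquad B\ge CDL^d\Lambda,\qquad n_0L^3\ge D/\varepsilon^2.
$$

*Proof.* Every fold has at least $cD\varepsilon^{-2d/(d+3)}$ observations. The population Gram matrix of $\phi$ has eigenvalues in $[\Upsilon^{-1},\Upsilon]$. By the matrix Chernoff bound (Tropp, 2012), the empirical Gram matrix $\widehat\Sigma$ from $n$ observations has smallest eigenvalue at least $1/(2\Upsilon)$, except with probability $CDe^{-cn/D}\le C\varepsilon^2$. All outputs are bounded, so we may restrict expectations to these events. On them, the source coefficients are polynomially bounded in $1/\varepsilon$. Using $C\Lambda$ bits for each makes the total rounding error at most $\varepsilon$.

Let $\beta^\top\phi$ be the population projection of a response $Y$. Then

$$
\widehat\beta-\beta=\widehat\Sigma^{-1}\frac1n\sum_i\phi(X_i)\{Y_i-\beta^\top\phi(X_i)\}.
$$

The summands are centered, so the restricted mean squared error is at most $CD\,\mathbb EY^2/n$.

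Fix $t$ and condition on the folds used at later stages. The response in step 1 has bounded second moment. By Lemma 12, the response in step 2 has second moment at most $CL^{-3}$. The two regressions therefore have total mean squared error at most

$$
CD/n_1+CD/(n_0L^3)\le C\varepsilon^2.
$$

Since the designs and transitions agree, their population versions sum to the $L^2(\mu_t^{(0)})$ projection of $r_t^{(1)}+P_t^{(1)}\widehat V$ onto $\mathcal G$. This projection is within $C\varepsilon+C\|\widehat Q_{t+1}-Q_{t+1}^*\|$ of $h_t^*=Q_t^*-\delta_t$. With $\mathcal E_t=\mathbb E\|\widehat Q_t-Q_t^*\|^2$, it follows that

$$
\mathbb E\|\widehat h_t-h_t^*\|^2\le C(\varepsilon^2+\mathcal E_{t+1}).
$$

The regression function in step 3 is

$$
\delta_t+(h_t^*-\widehat h_t)+P_t^{(0)}(\widehat V-V_{Q_{t+1}^*}).
$$

For bounded responses, least squares over a finite bounded class $\mathcal N$ has risk at most twice the squared approximation error plus $C(1+\log|\mathcal N|)/n$ (Györfi et al., 2002, Theorem 7.1). By (B.4), we obtain $\mathcal E_t\le C(\varepsilon^2+\mathcal E_{t+1})$. Induction from $\mathcal E_{T+1}=0$ finishes the proof. ∎

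**Proof of the upper bound in Theorem 7.** The inequality $(B^{3/d}m)^{-\bar\alpha}\le\varepsilon^2$ is equivalent to $(B/D)^{3/d}m\ge D/\varepsilon^2$. In view of the target-only bound, it suffices to obtain risk $C\varepsilon^2$ under (B.4) and

$$
(B/D)^{3/d}(B+n_0)\ge\Lambda^{10}D/\varepsilon^2.
$$

By Appendix B, we may assume that $n_0<D/\varepsilon^2$ and $B<C\varepsilon^{-\kappa}\Lambda$. Then $(B/D)^{3/d}B\le C\Lambda^4D/\varepsilon^2$. For small $\varepsilon$ this gives

$$
(B/D)^{3/d}n_0\ge\tfrac12\Lambda^{10}D/\varepsilon^2,
$$

and hence $B\ge D\Lambda^3$. The choice $L=\lfloor\{B/(D\Lambda^2)\}^{1/d}\rfloor$ satisfies all conditions of Lemma 16. ∎

## D Lower Bounds

### D.1 Reduction to Testing

For $i=1$ or $2$, divide the first $d_i$ coordinates into $H=\lfloor c\varepsilon^{-1/\beta_i}\rfloor^{d_i}\asymp\varepsilon^{-1/\gamma_i}$ equal cubes. Inside cube $b$, place a rescaled smooth bump $0\le\varphi_b\le1$ that equals one on a set of measure $c/H$. For any signs $v_b$, the function

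$$
F_v=\varepsilon\sum_bv_b\varphi_b
$$

has $\beta_i$-Hölder norm as small as we wish, by the choice of the constant in $H$. In all constructions, $S_1$ is uniform. Unspecified rewards are zero, and unspecified transitions and behavior policies are uniform.

**Lemma 17.** Consider a prior under which, with probability at least $7/8$,

$$
Q_1^*(\cdot,1)-Q_1^*(\cdot,a)=F_v\quad\text{for all }a\ne1.
$$

Suppose that the joint law of $v$ and the decoder's inputs is within total variation $1/16$ of a law under which $v$ is uniform and their mutual information is at most $H/8$. Then the Bayes risk is at least $c\varepsilon^2$ and the Bayes regret is at least $c\varepsilon$.

*Proof.* Choose $b$ uniformly, and then choose $s$ uniformly from $\{\varphi_b=1\}$. Guess $v_b=1$ exactly when the decoder's policy, or the greedy policy of its estimate, takes action $1$ at $s$.

Under the second law the signs are independent, so the average information per sign is at most $1/8$. By Pinsker's inequality, the guess is wrong with probability at least $1/4$. Under the original law, the guess is wrong and the displayed identity holds with probability at least $1/16$. On this event, the chosen action loses $\varepsilon$ at $s$. For a greedy policy, we also have $\max_a|\widehat Q_1-Q_1^*|(s,a)\ge\varepsilon/2$. The sets $\{\varphi_b=1\}$ have total measure at least $c$. ∎

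### D.2 A Biorthogonal System for Kinked Value Functions

For an integer $L\ge1$, put $\xi=1/(2dL)$. For $l\in\{0,\dots,L-1\}^d$ and a small constant $c_0$, define

$$
\ell_l(s)=\frac14+\xi\Big(l_1+\sum_{i\ge2}l_is_i\Big)\in\Big[\frac14,\frac34\Big],
\qquad V_l(s)=c_0(s_1-\ell_l(s))_+.
$$

Choose a smooth function $G$, compactly supported in $(-1/2,1/2)$, that equals $u^{d-1}/(d-1)!$ near zero. Set

$$
\psi_l(s)=G^{(d+1)}\big((s_1-\ell_l(s))/\xi\big).
$$

Two integrations by parts in $s_1$ show that $\psi_l$ is orthogonal to $1$ and $s_1$. With $k=l'-l$, they also give

$$
\langle\psi_l,V_{l'}\rangle
=c_0\xi^2\int G^{(d-1)}\Big(k_1+\sum_{i\ge2}k_is_i\Big)\,ds_2\cdots ds_d.
$$

Suppose that $q\ge1$ of $k_2,\dots,k_d$ are nonzero. The integral is then a linear combination of values of $G^{(d-1-q)}$ at integers, and all of these vanish. If $q=0$, the integral is $G^{(d-1)}(k_1)$. Therefore

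$$
\langle\psi_l,V_{l'}\rangle=c_0\xi^2\,\mathbf 1\{l=l'\}.\tag{D.1}
$$

Use the bumps for $\mathcal H_1$, so that $H\asymp D$. Draw independent uniform signs $\sigma_{bl}$, and put

$$
\nu(s,s')=\frac{\varepsilon}{c_0\xi^2}\sum_b\varphi_b(s)\sum_l\sigma_{bl}\psi_l(s'),
\qquad F_l=F_{\sigma_{\cdot l}}.
$$

By (D.1),

$$
\int\nu(s,s')V_l(s')\,ds'=F_l(s).\tag{D.2}
$$

For fixed $s'$ and $(l_2,\dots,l_d)$, at most one value of $l_1$ has $\psi_l(s')\ne0$. Each inner sum in $\nu$ thus has at most $L^{d-1}$ nonzero bounded terms. It is also $CL^{d+1}$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $L^{-d-1}$, with a union bound over $b$. With probability at least $7/8$,

$$
\|\nu\|_\infty^2\le C\varepsilon^2L^{d+3}\log(2HL).\tag{D.3}
$$

Outside this event, redefine $\nu$ and all $F_l$ to be zero. Then (D.2) and (D.3) always hold.

### D.3 Proof of Proposition 8

Take $L=\lceil(16B/H)^{1/d}\rceil$, so that $B/L^d\le H/16$. Either $L=1$ or $L^d\asymp B/D$. In both cases the hypotheses imply $\varepsilon^2L^{d+3}\le C/\Lambda^2$. Hence $\log(2HL)\le C\Lambda$, and $\|\nu\|_\infty\le1/8$ for small $\varepsilon$.

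Draw $l$ uniformly and independently of $\sigma$, and set $v=\sigma_{\cdot l}$. At stage two, action $1$ pays $c_0s_1$ in the source and $c_0(s_1-\ell_l(s))$ in the target. The corresponding value functions are $c_0s_1$ and $V_l$. Assumption 3 holds at this stage for small $c_0$.

Give $l$ to the decoder, which reveals both reward functions. Let $W$ denote the summary, and let $Y$ denote the states and actions in the target sample. The target rewards are determined by $(Y,l)$. All information quantities below are conditional on the seed.

**Part (b).** In both tasks, let action $1$ at stage one have transition density $1+\nu$. By (D.2),

$$
Q_1^*(s,a)=\int V_l+\mathbf 1\{a=1\}F_l(s).\tag{D.4}
$$

This lies in $\mathcal H_1$. Thus Assumptions 1 and 3 hold, and the designs are matched. Since $\nu(s,\cdot)$ is orthogonal to $s_1'$, the source's optimal $Q$-function does not depend on $(\sigma,l)$.

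The triple $(\sigma,W,Y)$ is independent of $l$. Comparing the law of $Y$ with its law under uniform transitions gives $I(\sigma;W,Y)\le B+n_0\sup_\sigma\|\nu\|_\infty^2$. The columns of $\sigma$ are independent, so

$$
I(v;W,Y\mid l)\le L^{-d}I(\sigma;W,Y)\le H/16+Cn_0\varepsilon^2L^3\Lambda.
$$

The last term is at most $CD/\Lambda\le H/16$, by the hypotheses. Lemma 17 applies.

**Part (a).** We now hide $\nu$ from the target sample. Choose a smooth function $G_0$, compactly supported in $(-1/4,1/4)$, with $G_0(0)=1$. Put

$$
\chi_l(s')=c_0^{-1}G_0''(s_1'-\ell_l(s')).
$$

This function is bounded by a constant, is orthogonal to $1$ and $s_1'$, and satisfies $\langle\chi_l,V_l\rangle=1$.

Divide $\mathcal S$ into $16(n_0+n_1)^2$ equal strips. Let $u(s)$ be an independent uniform sign on each strip. In both tasks, give action $1$ at stage one the density

$$
p(s'\mid s,1)=1+2u(s)\nu(s,s')+(1-2u(s))F_l(s)\chi_l(s').
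$$

For small $\varepsilon$, this lies in $[1/2,3/2]$. By (D.2), its integral against $V_l$ is $\int V_l+F_l(s)$ for either sign of $u(s)$. So (D.4) still holds. The source's optimal $Q$-function is again the same in all instances.

At stage one, let the source choose action $1$ with probability $(2+u(s))/4$, and let the target choose it with probability $1/2$. The other actions share the remaining probability equally. Assumptions 1 and 3 hold.

Except with probability $1/16$, the initial states lie in distinct strips. The experiment is therefore within total variation $1/16$ of one in which each trajectory draws a fresh sign. In that experiment, both tasks choose action $1$ with probability $1/2$. Given this action, the sign has mean $1/2$ in the source and mean $0$ in the target. The observed transition densities are thus

$$
1+\nu\quad\text{in the source},\qquad 1+F_l\chi_l\quad\text{in the target}.
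$$

In particular, $(\sigma,W)$ is independent of $l$, so $I(v;W\mid l)\le B/L^d\le H/16$. Given $(\sigma,l)$, the target sample is independent of $W$, and each trajectory has Kullback–Leibler divergence at most $C\varepsilon^2$ from its law under uniform transitions. Hence

$$
I(v;Y\mid W,l)\le Cn_0\varepsilon^2\le H/16.
$$

Lemma 17 applies again. ∎

### D.4 Proof of the Lower Bounds in Theorems 5 and 7

Let first-stage rewards take values $\pm1$, with mean $F_v$ under action $1$ and mean zero otherwise.

First, give both tasks these rewards and use the bumps for $\mathcal H_1$. The information about $v$ is at most $(n_0+n_1)\varepsilon^2$. Lemma 17 gives risk at least $c(n_0+n_1)^{-\alpha_1}$.

Second, give the source mean-zero rewards and use the bumps for $\mathcal H_2$. Then $Q^*-\delta=0$, and the information is at most $n_0\varepsilon^2$. The risk is at least $cn_0^{-\alpha_2}$. Both constructions have matched designs.

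Finally, Proposition 8 gives, up to logarithms, the minimum of $n_0^{-\alpha_1}$ and the relevant summary term. We need this bound only when it exceeds $n_0^{-\alpha_2}$, and in that case $\Lambda\le C\log(2+n_0)$. The largest of the three bounds has the order stated in the theorems. Each construction gives the square root of its bound for regret. ∎

## E Proof of Theorem 10

The condition $d\ge6\gamma_1-3$ is equivalent to $\kappa\ge2$. Let $\mathcal N_4$ be a minimal $\varepsilon$-net of the members of $\mathcal H_4$ with values in $[\Upsilon^{-1},\Upsilon]$, chosen from among them. Add a sequence $\omega_t'\in\mathcal N_4$ to each candidate. Its source tests become $(h_t,1,\omega_t'V_{f_{t+1}})$. When fitting the source models, also include the normalization tests $(1,0,\omega')$ for $\omega'\in\mathcal N_4$. There are still at most $e^{CD}$ tests.

**Sketching.** The third component of a source test now depends on $x$, so we need a replacement for Lemma 15. Fix a fitted model $(r,p)$, with residuals $e_j$. For each dyadic $\tau\in[\varepsilon,1]$, choose $\exp(C\tau^{-1/\gamma_1})$ representative source tests. Choose them so that every source test $j$ has a representative $j_\tau$ whose components satisfy $\|h-h'\|_\infty+\|U-U'\|_\infty\le\tau$. Then $\|e_j-e_{j_\tau}\|_\infty\le\tau$.

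From the seed, draw

$$
q_\tau=\big\lceil C(\tau/\varepsilon)^2\tau^{-1/\gamma_1}\Lambda\big\rceil
$$

independent points $x\sim\lambda$. At each point, send $r(x)$ rounded to accuracy $\tau/2$. Also send $C\Lambda$ independent codes of $p(\cdot\mid x)$ from Lemma 14, at accuracy $\tau/2$.

Since $\omega'\ge0$, the function $U(x,\cdot)=\max_a\omega'(x,\cdot)f(\cdot,a)$ lies in $\mathcal V$. Taking medians therefore recovers $e_{j_\tau}(x)$ within $\tau$, except with probability $\varepsilon^2$. The total number of bits is at most

$$
C\sum_\tau q_\tau\tau^{-2d/(d+3)}\Lambda^2
\le C\Lambda^3\varepsilon^{-2}\sum_\tau\tau^{2-\kappa}
\le C\Lambda^4\varepsilon^{-\kappa}.
$$

Let $\theta_\tau(j)$ be the fraction of these points at which the estimate exceeds $3\tau$ in absolute value. Then

$$
\lambda(|e_j|>5\tau)-\varepsilon^2\le\mathbb E\theta_\tau(j)\le\lambda(|e_j|>\tau)+\varepsilon^2.
$$

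By Bernstein's inequality and a union bound over representatives, with probability at least $1-\varepsilon^2$,

$$
|\theta_\tau(j)-\mathbb E\theta_\tau(j)|\le\tfrac12\mathbb E\theta_\tau(j)+(\varepsilon/\tau)^2
\quad\text{for all }j,\tau.
$$

Set $Z_j^2=\sum_\tau\tau^2\theta_\tau(j)$. The residuals are bounded, so summing over dyadic levels gives

$$
c\|e_j\|^2-C\varepsilon^2\Lambda\le Z_j^2\le C\|e_j\|^2+C\varepsilon^2\Lambda.
$$

**Decoding.** Accept candidates at threshold $C_1\varepsilon\sqrt\Lambda$, and keep one for each sequence $(\delta_t',\omega_t')$. Then

$$
\log|\mathcal L|\le C\varepsilon^{-1/\min(\gamma_2,\gamma_4)}.
$$

Let $(\bar h,\bar\delta,\bar\omega)$ approximate the truth in the nets, and suppose $n_1\ge D/\varepsilon^2$. As in Appendix B, this candidate is accepted except with probability $C\varepsilon^2$.

Put $\rho_t(x)=\int\widehat p_t(s'\mid x)\bar\omega_t(x,s')\,ds'$, which is at least $\Upsilon^{-1}$. Lemma 13, applied to the normalization test, gives $\|\rho_t-1\|\le C\varepsilon$ except with probability $C\varepsilon^2$. The function $\widehat p_t\bar\omega_t/\rho_t$ is a transition density bounded by $\Upsilon^3$. Using it in place of $\widehat p_t\bar\omega_t$ changes each residual by at most $C|\rho_t-1|$.

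Now apply Lemma 11 to the MDP $(\widehat r_t+\bar\delta_t,\ \widehat p_t\bar\omega_t/\rho_t)_t$. It shows that the candidate kept for $(\bar\delta,\bar\omega)$ is within $C\varepsilon\sqrt\Lambda$ of $\bar h+\bar\delta$, and hence of $Q^*$. The target step of Appendix B is unchanged. It gives risk at most $C\varepsilon^2\Lambda$ when $n_0\ge\varepsilon^{-2-1/\min(\gamma_2,\gamma_4)}$. The target-only bound is also unchanged, which proves the upper bound.

The lower bounds of Theorem 5 still apply, because $\omega_t\equiv1$ is allowed. ∎
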